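# How Many Afterstates Does a Value Function Need to Represent a Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known structure in the transition dynamics can leave no trace in the class of value functions. Cheikhi and Russo (2024) link this loss of information to the statistical inefficiency of model-free policy evaluation. We ask whether the loss is intrinsic, or depends on how time is divided into steps. We let the learner reveal each recorded transition gradually, through $m$ intermediate states. This adds no data and no reward function, and leaves the values to be estimated unchanged.

When the intermediate states may depend on a pilot sample, the worst-case ratio of model-free to model-based asymptotic error, over all finite model classes without ties, is exactly $1/(1-2^{-m})$. One intermediate state therefore reduces an unbounded gap to a factor of two. When they must be fixed in advance, the optimal ratio on a decoupled system with $d$ components is $\Theta(1+\sqrt d/m)$ for every $m\ge2$, while a single intermediate state gains at most logarithmic factors.

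## 1 Introduction

A model-free policy evaluation algorithm receives a class of value functions and a dataset of transitions. Cheikhi and Russo (2024) observe that the first input can say very little about the dynamics. A system of $d$ independent components has a separable value function, but so does an arbitrarily coupled system with suitable rewards. For diagonal linear dynamics, they prove that least-squares temporal difference learning (LSTD) loses a factor of order $d$ to model-based estimation.

**The same data on a different clock.** Take a recorded transition $s\to s'$ of a decoupled system and replay it one component at a time:
$$s\;\to\;(s,s_1')\;\to\;(s,s_1',s_2')\;\to\;\cdots\;\to\;s'.$$
The result is again a Markov reward process (MRP), with the same values at the original states. Its value functions lie in a linear class of about twice the original dimension. But its Bellman equation now says that the expected next value of component $i$ depends on $s_i$ alone. The structure that was lost has become visible.

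> *Each step of an MRP lets the value function see one direction of the transition noise. How much is lost depends on how the noise is divided among steps.*

**How many steps are needed?** We call the intermediate states *afterstates*, and a rule for generating them a *schedule*. The *price* of a schedule is the ratio of the best model-free to the best model-based asymptotic mean-squared error. Counting directions suggests that $m$ afterstates should leave a price of about $d/m$. Table 1 shows that far fewer are needed. The reason is that an afterstate can select a different direction for every sample.

| | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| Schedule fixed in advance, $d$ decoupled components (Theorem 4.2) | $\Theta(d)$ | $d$, up to $\log^2 d$ | $\Theta(1+\sqrt d/m)$ |
| Schedule tuned on a pilot sample, worst model class (Theorem 5.1) | unbounded | $2$ | $1/(1-2^{-m})$ |

*Table 1: The price of the best schedule with $m$ afterstates.*

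These results are asymptotic and concern what value functions can represent. We make no claim that the optimal schedules are computationally attractive.

## 2 Related work

Tu and Recht (2019), Sun et al. (2019) and Cheikhi and Russo (2024) separate model-free from model-based methods, taking the time step as given. Another literature enriches the representation by using many value functions (Grimm et al., 2020). Letcher et al. (2026) show that the values of $N-1$ generic reward functions identify a kernel whose rows have known supports of size $N$. We keep a single reward function, allow arbitrarily large supports, and study efficiency rather than identification.

Afterstates are a standard modeling device (Sutton and Barto, 2018), and Bertsekas (2021) unfolds decisions one component at a time to save computation. That one martingale spans all others on a binary tree is the idea behind dynamically complete markets (Kreps, 1982; Duffie and Huang, 1985). Exact spanning on $2^d$ outcomes takes $d$ binary steps. We are not aware of earlier work on how few steps suffice statistically.

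Several of our tools are borrowed. Proposition 3.2 adapts the efficiency bound for conditional moment restrictions (Chamberlain, 1987), whose counterpart for temporal difference (TD) learning is due to Ueno et al. (2011). The decoys of Section 5 come from ranking noise-contrastive estimation, which becomes efficient as their number grows (Ma and Collins, 2018). The factor $1-1/K$ for a list of $K$ candidates is familiar from matched case-control studies (Ury, 1975). Our contribution there is the realization through Bellman equations and the converse over all schedules. Section 4 uses random binning (Slepian and Wolf, 1973) and stochastic localization (Eldan, 2020). As in Barnes et al. (2020), our lower bounds control the trace of an information matrix.

## 3 Problem formulation

The state space is finite and $\gamma\in(0,1)$. From state $s$, the outcome $Z=(R,S')$ takes finitely many values, with probabilities $p_\theta(z\mid s)>0$ that are smooth in a finite-dimensional parameter $\theta$. The data are $n$ independent copies of $(S,Z)$, where $S$ has a fixed distribution with full support. The value function and the TD target are
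$$V_\theta(s)=\mathbb E_\theta[G\mid S=s],\qquad G=R+\gamma V_\theta(S').$$
Write $\ell=\nabla_\theta\log p_\theta(Z\mid S)$ for the score and $\dot V\neq0$ for the Jacobian of $V_\theta$. We assume that the Fisher information $I=\mathbb E[\ell\ell^\top]$ is invertible. The model-based efficiency bound is $\dot VI^{-1}\dot V^\top$.

**Definition 3.1 (Schedule).** A schedule with $m$ afterstates is a randomized map from $(S,Z)$ to finite-valued messages $Y_1,\dots,Y_m$. The same map is used for every $\theta$. Set $X_k=(S,Y_1,\dots,Y_k)$. The *refined MRP* moves along $X_0\to\cdots\to X_m\to S'$. Only its last step is discounted, and that step pays $R$.

The refined process is Markov because $X_k$ contains its predecessors. Spreading the discount evenly over the steps would only rescale values. The messages are generated from the data, so the model-based bound is unchanged.

Put $X_{m+1}=(X_m,Z)$. The refined value function is $W_\theta(X_k)=\mathbb E_\theta[G\mid X_k]$, which agrees with $V_\theta$ on the original states. The TD error and the score of step $k$ are
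$$\delta_k=\mathbb E[G\mid X_k]-\mathbb E[G\mid X_{k-1}],\qquad \ell_k=\mathbb E[\ell\mid X_k]-\mathbb E[\ell\mid X_{k-1}].$$
With $c_k=\mathbb E[\ell_k\delta_k\mid X_{k-1}]$, $\sigma_k^2=\mathbb E[\delta_k^2\mid X_{k-1}]$ and $0/0=0$, define
$$J=\sum_{k=1}^{m+1}\mathbb E\big[c_kc_k^\top/\sigma_k^2\big].\tag{1}$$
By Cauchy–Schwarz,
$$c_kc_k^\top/\sigma_k^2\preceq \operatorname{Cov}(\ell_k\mid X_{k-1}).\tag{2}$$
Since $I=\sum_k\mathbb E[\ell_k\ell_k^\top]$, we have $J\preceq I$. We use two further facts repeatedly.

- The left side of (2) has rank at most one, so its trace is at most the top eigenvalue of the right side.
- Equality holds in (2) at a step with two outcomes of different values, since $\ell_k$ is then a multiple of $\delta_k$.

As in Cheikhi and Russo (2024), a model-free algorithm is given only the refined data and the value class $\mathbb W=\{W_\theta\}$. It therefore cannot rule out any MRP whose value function lies in $\mathbb W$. We formalize this by requiring it to be *regular*: its limiting error distribution must be unaffected by perturbations of size $n^{-1/2}$ among such MRPs. Without some such requirement, a model-based estimator could simply be hard-coded. Appendix A gives the precise definition and proves the following.

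**Proposition 3.2.** *Suppose $J\succ0$ at the true parameter. Restrict $\theta$ to a compact neighborhood in which no other parameter has the true refined value function. Then every regular algorithm has asymptotic covariance at least $\dot VJ^{-1}\dot V^\top$. One regular model-free algorithm attains this bound for all classes and schedules. Moreover, $J\succ0$ whenever $\dot V$ is injective.*

The price of a schedule is thus
$$\operatorname{price}=\frac{\operatorname{tr}(\Omega J^{-1})}{\operatorname{tr}(\Omega I^{-1})}\ge1,\qquad \Omega=\mathbb E\big[\nabla_\theta V_\theta(S)\nabla_\theta V_\theta(S)^\top\big].$$

## 4 Decoupled transition structure and fixed schedules

### 4.1 Decoupled structure can be encoded in the value space

Consider independent finite chains with kernels $P_1,\dots,P_d$, and rewards with $\mathbb E[R\mid S,S']=\sum_ir_i(S_i)$. Use the schedule $Y_k=S_k'$ for $k\le d$.

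**Proposition 4.1.** *The refined value function lies in the linear class*
$$W(s,s'_1,\dots,s_k')=\sum_{i\le d}V_i(s_i)+\gamma\sum_{i\le k}\big(V_i(s_i')-U_i(s_i)\big).$$
*Suppose every state of every component has been visited. Choose $W$ in this class so that, for all $i$ and $x$, the TD errors $\delta_i$ and $\delta_{d+1}$ each sum to zero over the samples with $S_i=x$. Then $\sum_iV_i$ is a model-based plug-in estimate for the decoupled class.*

*Proof.* The display holds with $V_i$ the value function of component $i$ and $U_i=P_iV_i$. For any member of the class,
$$\delta_i=\gamma\big(V_i(S_i')-U_i(S_i)\big),\qquad \delta_{d+1}=R-\sum_i(V_i-\gamma U_i)(S_i).$$
The first set of equations gives $U_i=\hat P_iV_i$, where $\hat P_i$ is the empirical kernel. The second gives $V_i-\gamma U_i=\hat r_i$ for a least-squares additive fit $\sum_i\hat r_i$ of the rewards. Hence $V_i=(\mathrm{Id}-\gamma\hat P_i)^{-1}\hat r_i$. ∎

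### 4.2 The number of afterstates needed

To find the optimal trade-off, we use a class that is both decoupled and diagonal linear. The state $S$ is uniform on $\{\pm1\}^d$, and
$$S_i'=S_i\xi_i,\qquad \mathbb E[\xi_i]=a_i=\tanh\theta_i,\qquad R=\rho^\top S.$$
Here the $\xi_i$ are independent signs, independent of $S$, and $\rho\in\{\pm1\}^d$ indexes the class. Then
$$\mathbb E[S'\mid S]=\operatorname{Diag}(a)S,\qquad \ell=\xi-a,\qquad V_\theta(s)=\beta^\top s,\qquad \beta_i=\frac{\rho_i}{1-\gamma a_i}.$$

A *fixed* schedule reads $(S,S')$ and must serve for all $\rho$ and all $\|\theta\|_\infty\le1$. Let $\Pi(d,m)$ be the infimum of the worst-case price over fixed schedules. The symbols $\asymp$ and $\lesssim$ hide universal constants.

**Theorem 4.2.** *For $d\ge2$,*
$$\Pi(d,0)\asymp d,\qquad \frac d{\log^2d}\lesssim\Pi(d,1)\lesssim d,\qquad \Pi(d,m)\asymp1+\frac{\sqrt d}m\quad\text{for all } m\ge2.$$

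*Proof.* Since $|a_i|\le\tanh1$, we have $|\beta_i|\asymp1$. The matrices $I$ and $\Omega/\gamma^2$ are diagonal with entries of order one. Therefore
$$\operatorname{price}\asymp\operatorname{tr}(J^{-1})/d.\tag{3}$$
For $m=0$, the vector $c_1$ has entries $\gamma\beta_iS_i(1-a_i^2)$, and $\sigma_1^2=\gamma^2\sum_i\beta_i^2(1-a_i^2)$. Averaging over $S$ shows that $J$ is diagonal with entries of order $1/d$. This proves the first claim. Using an empty message, it also gives the upper bound for $m=1$. Appendix B proves the remaining lower bounds, and Appendix C the remaining upper bound. ∎

The optimal schedule splits the components into $\sqrt d$ blocks and reveals random hash bits of each block. A block stays hidden for a while and is then decoded abruptly, so one binary event carries a constant fraction of the information in $\sqrt d$ components. The decoding time depends on the unknown model and is spread over about $\sqrt d$ steps. With $\sqrt d$ blocks, a given step has a constant chance of catching exactly one of them.

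## 5 Arbitrary structure and tuned schedules

We now allow the schedule to use a rough estimate $q(\cdot\mid s)>0$ of the outcome distribution.

### 5.1 Hiding the outcome among decoys

The *decoy schedule* draws $2^m-1$ independent outcomes from $q(\cdot\mid S)$ and inserts $Z$ among them at a uniformly random position. The message $Y_1$ is the resulting list. The messages $Y_2,\dots,Y_m$ are the first $m-1$ binary digits of the position.

Say that $\theta$ has *no ties* if distinct outcomes from the same state have distinct targets $G$. Some condition of this kind is needed, since a constant target gives $J=0$.

**Theorem 5.1.**

*(a) Let $m\ge1$ and $\varepsilon>0$, and suppose $\theta$ has no ties. For almost every $q$ in a neighborhood of $p_\theta$, the decoy schedule satisfies $J\succeq(1-2^{-m}-\varepsilon)I$.*

*(b) For all $N\ge2$ and $\varepsilon>0$, there is a class on $N$ states, and a parameter with no ties, at which every schedule with $m\ge0$ afterstates has*
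$$\operatorname{price}\ge\frac1{1+\varepsilon}\cdot\frac{N-1}{1+(1-2^{-m})N}.$$

*Hence, over all classes and parameters with no ties, the supremum of the optimal price is $1/(1-2^{-m})$.*

For (a), one can take $q$ to be the empirical frequencies of a pilot sample, with a small continuous random perturbation. A large enough pilot succeeds with any prescribed probability below one, and its size does not depend on $n$. Part (b) holds even for schedules designed with knowledge of the true parameter.

*Proof of (a).* Given the list, an entry $z$ is the true one with probability proportional to $w_z=p_\theta(z\mid S)/q(z\mid S)$. Each step $k\ge2$ chooses between two halves of the remaining list. Let $n_z$ and $n_z'$ count the copies of $z$ in the two halves.

If these counts coincide, then $\ell_k=0$ and (2) is an equality. Otherwise the count vectors are not proportional, since they have the same total. The two halves have equal values only if
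$$\sum_{\{z,z'\}}(n_zn'_{z'}-n_{z'}n'_z)\big(G(z)-G(z')\big)\,w_zw_{z'}=0.$$
As there are no ties, the left side is a nonzero homogeneous polynomial in $w$. There are finitely many such polynomials, so for almost every $q$ none of them vanishes. Then (2) is an equality for all $k\ge2$, and
$$J\succeq I-\mathbb E[\ell_1\ell_1^\top].$$
The right side is continuous in $q$. At $q=p_\theta$, the entries are independent given $S$, and $\ell_1$ is the average of their $2^m$ scores. Thus $\mathbb E[\ell_1\ell_1^\top]=2^{-m}I$. ∎

### 5.2 No schedule does better

The converse rests on an inequality for posterior distributions.

**Lemma 5.2.** *Let $(\pi_k,\mathcal F_k)_{k=0}^m$ be a martingale of probability vectors, and let $\lambda_k$ be the top eigenvalue of $\operatorname{Cov}(\pi_k\mid\mathcal F_{k-1})$. Then $\mathbb E\sum_{k=1}^m\lambda_k\le1-2^{-m}$.*

*Proof.* Let $u_k=1-\mathbb E[\sum_{j>k}\lambda_j\mid\mathcal F_k]$. Bounding eigenvalues by traces gives
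$$u_k\ge1-\mathbb E\big[\|\pi_m\|^2\mid\mathcal F_k\big]+\|\pi_k\|^2\ge\|\pi_k\|^2.$$
Since $u_m=1$, it suffices to show that $u_k\ge b^2$ almost surely implies $u_{k-1}\ge b^2/2$, for any constant $b>0$.

Condition on $\mathcal F_{k-1}$ and let $v$ be a unit top eigenvector. Let $\alpha_+$ and $\alpha_-$ be the norms of its positive and negative parts. Since $\pi_k$ is nonnegative,
$$-\alpha_-\sqrt{u_k}\le v^\top\pi_k\le\alpha_+\sqrt{u_k}.$$
Put $y=\sqrt{u_k}-b\ge0$ and $z=(\alpha_+-\alpha_-)b/2$. Using $\alpha_\pm\le1$ and $\alpha_++\alpha_-\le\sqrt2$, we get
$$(v^\top\pi_k-z)^2\le(y+b/\sqrt2)^2\le(y+b)^2-b^2/2=u_k-b^2/2.$$
Hence $\lambda_k\le\mathbb E[u_k\mid\mathcal F_{k-1}]-b^2/2$. The claim follows because $u_{k-1}=\mathbb E[u_k\mid\mathcal F_{k-1}]-\lambda_k$. ∎

*Proof of Theorem 5.1(b).* Let $S$ be uniform on $\{1,\dots,N\}$. Let $S'$ be independent of $S$, with unknown distribution $p$. The reward is $R=\mathbf 1\{S'=S\}+\eta S'$, where $0<\eta<1/N$. Then
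$$V_p(s)=p_s+\frac{\eta\sum_jjp_j+\gamma\|p\|^2}{1-\gamma}.$$
Take $p$ uniform. The value function is then constant, so there are no ties. In orthonormal coordinates on the vectors with zero sum, $\ell=Ne_{S'}-\mathbf 1$ and $I=N\,\mathrm{Id}$. Also
$$h^\top\Omega h=\frac{\|h\|^2}N+\Big(\frac{\eta\sum_jjh_j}{1-\gamma}\Big)^2,$$
so $\mathrm{Id}\preceq N\Omega\preceq(1+\varepsilon)\mathrm{Id}$ for small $\eta$. Since $\operatorname{tr}(J^{-1})\operatorname{tr}J\ge(N-1)^2$,
$$(1+\varepsilon)\operatorname{price}\ge\frac{N(N-1)}{\operatorname{tr}J}.$$

Let $\pi_k$ be the law of $S'$ given $X_k$, and define $\lambda_k$ as in Lemma 5.2. By (2), $\operatorname{tr}J\le N^2\,\mathbb E\sum_{k=1}^{m+1}\lambda_k$. We have $\lambda_1\le\|\operatorname{Cov}(e_{S'})\|_{\rm op}=1/N$. Lemma 5.2, applied to $\pi_1,\dots,\pi_{m+1}$, bounds the expected sum of the other terms by $1-2^{-m}$. ∎

### 5.3 Linear dynamical systems

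Symmetric noise allows a better decoy. In all three linear systems of Cheikhi and Russo (2024), including linear quadratic control, $Z=f_\theta(S)+\sigma\epsilon$ with $\epsilon$ standard Gaussian. Take as the only afterstate the state together with the unordered pair $\{Z,\,2\hat f(S)-Z\}$, where $\hat f$ is a fixed reference function.

**Proposition 5.3.** *At a parameter with $f_\theta=\hat f$, the matrix (1) satisfies $J=I$.*

*Proof.* The pair is $f_\theta(S)\pm\sigma\epsilon$, and its members are equally likely to be the true outcome. The score is odd in $\epsilon$, so $\ell_1=0$. The two targets differ almost surely, because the independent reward noise enters $G$ with coefficient one. So (2) is an equality at the second step. ∎

This is an identity between information matrices at an exact reference. We prove Proposition 3.2 only for finite models.

## 6 Conclusion

The statistical cost of working with value functions can change between two descriptions of the same data. A generic model-free algorithm can recover half of the Fisher information of any finite class without ties from one tuned afterstate, and no larger fraction can be guaranteed. On the decoupled class of Section 4.2, order $\sqrt d$ fixed afterstates are necessary and sufficient to recover a constant fraction.

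The modeling effort moves into the refined value class. That class is small and linear in Proposition 4.1, whereas decoy values involve likelihood ratios and hash values involve decoding. We leave open the best trade-off when the refined class must be linear and of low dimension.

## A Proof of Proposition 3.2

### A.1 Notation and preliminaries

A *path* is a family $(M_t)_{t\ge0}$ of MRPs on the refined state space, with $M_0$ the true process, such that:

- each $M_t$ visits the layers in order and has its value function in $\mathbb W$;
- rewards, which may be paid at any step, have uniformly bounded second moments;
- the law of one refined sample is differentiable in quadratic mean at $t=0$.

An algorithm is *regular* if, under $M_{1/\sqrt n}$, the error $\sqrt n(\hat V-V_{M_{1/\sqrt n}})$ has a limit law that is the same for all paths.

We use a standard fact (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Suppose the estimand has derivative $\mathbb E[\psi g]$ along every path with score $g$, and the coordinates of $\psi$ lie in a linear space of path scores. Then regular estimators have asymptotic covariance at least $\mathbb E[\psi\psi^\top]$. Moreover, an estimator whose error is the sample mean of $\psi$, up to $o_P(n^{-1/2})$, is regular and attains the bound.

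Let $x$ range over the refined states whose visit probability $\nu(x)$ is positive. Let $W$ be the true refined value function. Write $\delta^w$ for the TD error of a function $w$ on the step out of $x$, and $\delta=\delta^W$. Then
$$\mathbb E[\delta^w\mid x]=-\big(\mathcal L(w-W)\big)(x),$$
where $\mathcal L$ is the identity minus the discounted transition operator. It is invertible because $m+1$ steps contract by $\gamma$. Differentiating the Bellman equation in $\theta$ gives
$$(\mathcal L\dot W)(x)=c(x)^\top.$$

Set $\omega(x)=1/\sigma^2(x)$ if $\sigma(x)>0$. Otherwise $c(x)=0$, and we set $\omega(x)=1$. Then $J=\sum_x\nu\,\omega\,cc^\top$ is the covariance of
$$\ell^*=\sum_k\omega(X_{k-1})\,c_k\delta_k.$$
In particular, $Jh=0$ if and only if $\dot Wh=0$. This proves the last claim of the proposition. It also shows that $\mathbb W$ is a smooth manifold near $W$ when $J\succ0$.

### A.2 Lower bound

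Consider a path with score $g$ and value functions $W_t$. Quadratic mean differentiability and bounded second moments give
$$\big(\mathcal L_t(W_t-W)\big)(x)=\mathbb E_t[\delta\mid x]=t\,\mathbb E[g\delta\mid x]+o(t).$$
Since $\mathcal L_t\to\mathcal L$, the curve $W_t$ is differentiable at zero. It lies in $\mathbb W$, so its derivative is $\dot Wh$ for some $h$. Hence $\mathbb E[g\delta\mid x]=c(x)^\top h$ and $\mathbb E[g\ell^*]=Jh$. The derivative of the value is therefore $\mathbb E[\psi g]$, with $\psi=\dot VJ^{-1}\ell^*$.

It remains to realize each $h^\top\ell^*$ as a score. Let $w_t=W_{\theta+th}$. Where $\sigma(x)>0$, multiply the law of the step out of $x$ by $1+u_t\delta$, with
$$u_t=-\frac{\mathbb E[\delta^{w_t}\mid x]}{\mathbb E[\delta\,\delta^{w_t}\mid x]}=t\,\frac{c(x)^\top h}{\sigma^2(x)}+O(t^2).$$
Where $\sigma(x)=0$, we have $\mathbb E[\delta^{w_t}\mid x]=O(t^2)$. Cancel this by an extra reward of size $O(1/t)$, paid with probability $t^3$. This keeps second moments bounded and does not affect the score. The resulting MRP has value function $w_t$, and the path has score $h^\top\ell^*$.

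### A.3 An algorithm attaining the bound

Let $\hat\nu(x)$ be the empirical visit frequency, and $\bar\delta^w(x)$ the mean TD error observed at $x$. Solve $\bar\delta^{\tilde W}=0$ over all functions $\tilde W$, and let $\hat\sigma^2(x)$ be the mean squared TD error of $\tilde W$ at $x$. Put $\hat\omega=1/\hat\sigma^2$ if $\hat\sigma^2>n^{-1/2}$, and $\hat\omega=1$ otherwise. Output
$$\hat W=W_{\hat\theta}\in\arg\min_{w\in\mathbb W}\sum_x\hat\nu(x)\,\hat\omega(x)\,\bar\delta^w(x)^2.$$

Since $\tilde W-W=O_P(n^{-1/2})$, the variance estimates are consistent, and they are $O_P(1/n)$ where $\sigma=0$. So $\hat\omega\to\omega$ in probability. Next, $\bar\delta^w=\bar\delta^W-\hat{\mathcal L}(w-W)$ with $\hat{\mathcal L}\to\mathcal L$. Comparing the objective at $\hat W$ and at $W$ gives $\hat W-W=O_P(n^{-1/2})$, and hence $\hat\theta-\theta=O_P(n^{-1/2})$. The first-order condition then reads
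$$J(\hat\theta-\theta)=\sum_x\hat\nu(x)\,\omega(x)\,c(x)\,\bar\delta^W(x)+o_P(n^{-1/2}).$$
The sum is the sample mean of $\ell^*$, as required. ∎

## B Lower bounds in Theorem 4.2

Fix a schedule. Let $\Phi$ be the supremum of $\operatorname{tr}(J^{-1})$ over $\rho$ and $\|\theta\|_\infty\le1$. For any coordinate projection $D$, Cauchy–Schwarz gives
$$(\operatorname{tr}D)^2\le\Phi\operatorname{tr}(DJD).\tag{4}$$
Let $\Sigma_k=\operatorname{Cov}_\theta(\xi\mid X_k)$. By (2) and the law of total covariance, $c_kc_k^\top/\sigma_k^2\preceq\Sigma_{k-1}$.

### B.1 A random parameter

Draw one refined sample from the model $\theta=0$, and an independent standard Brownian motion $B$ in $\mathbb R^d$. Let $\theta_i(t)$ be $t\xi_i+B_i(t)$, stopped when it first reaches $\pm1$. Let $D_t$ project onto the coordinates that have not yet stopped.

By Girsanov's theorem, the likelihood of the path up to time $t$ depends on the sample only through the factor $\exp(\xi^\top\theta(t))$. So, given this path, the sample has exactly the law of a refined sample from the model $\theta(t)$.

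It follows that $\mathbb E_\theta[\xi\mid X_k]$, evaluated at $\theta=\theta(t)$, is a bounded continuous martingale $M_k(t)$. Its Jacobian in $\theta$ is $\Sigma_k$, so its total quadratic variation grows at rate $\|\Sigma_kD_t\|_F^2$. Also $\operatorname{tr}\Sigma_k=d-\|M_k\|^2$. Apply Itô's formula to $\|M_k\|^2$ and to $\log(1+\operatorname{tr}\Sigma_k)$, using concavity of the logarithm. This gives
$$\mathbb E\int_0^\infty\|\Sigma_kD_t\|_F^2\,dt\le d,\qquad \mathbb E\int_0^\infty\frac{\|\Sigma_kD_t\|_F^2}{1+\operatorname{tr}\Sigma_k}\,dt\le\log(1+d).\tag{5}$$

### B.2 Any number of afterstates

A coordinate stops by time $1/4$ only if $|B_i|$ reaches $3/4$. By Doob's inequality, this has probability at most $4/9$. Thus $\mathbb E(\operatorname{tr}D_t)^2\ge d^2/4$ for $t\le1/4$. Each step contributes a matrix of rank at most one, so
$$\mathbb E\operatorname{tr}\big(D_tJ(\theta(t))D_t\big)\le\sum_{k=0}^m\mathbb E\|D_t\Sigma_kD_t\|_{\rm op}\le\sum_{k=0}^m\mathbb E\|\Sigma_kD_t\|_F.$$
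By (5) and Cauchy–Schwarz, each term on the right has average at most $2\sqrt d$ over $t\in[0,1/4]$. Then (4) gives
$$\Phi\ge \frac{d^{3/2}}{8(m+1)}.$$
Together with (3) and $\operatorname{price}\ge1$, this proves the lower bound for $m\ge2$.

### B.3 One afterstate

Write $\Sigma=\Sigma_1$ and $b_i=\beta_iS_i$. Since $\Sigma_0\preceq\mathrm{Id}$ and $\delta_2=\gamma b^\top(\xi-\mathbb E[\xi\mid X_1])$,
$$\operatorname{tr}J\le1+\mathbb E\left[\frac{b^\top\Sigma^2b}{b^\top\Sigma b}\right].$$
Average over uniform $\rho$, which does not affect $\Sigma$. The $b_i$ then have independent signs and magnitudes of order one. The numerator has mean $O(\|\Sigma\|_F^2)$. The denominator has mean of order $\operatorname{tr}\Sigma$ and variance $O(\|\Sigma\|_F^2)$. By Chebyshev's inequality, it falls below half its mean with probability $O(\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2)$. The ratio never exceeds $\operatorname{tr}\Sigma$. Therefore
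$$\mathbb E_\rho\left[\frac{b^\top\Sigma^2b}{b^\top\Sigma b}\right]\lesssim\frac{\|\Sigma\|_F^2}{\operatorname{tr}\Sigma}\le1+\frac{2\|\Sigma\|_F^2}{1+\operatorname{tr}\Sigma}.$$

Let $t_0$ be a small constant multiple of $1/\log d$. By the Gaussian maximal inequality and a union bound, $D_{t_0}=\mathrm{Id}$ with probability at least $1/2$. Apply (4) on the event $D_t=\mathrm{Id}$, and average over $\rho$, the path and $t\in[0,t_0]$. The second bound in (5) gives
$$d^2\lesssim\Phi\,\big(1+\log(1+d)/t_0\big)\lesssim\Phi\log^2d.$$
By (3), $\Pi(d,1)\gtrsim d/\log^2d$. ∎

## C Upper bound in Theorem 4.2

### C.1 The schedule

We may assume that $d$ exceeds a universal constant, since empty messages suffice otherwise. Split $\xi$ into $L=\lfloor\sqrt d\rfloor$ blocks, with sizes between $L$ and $L+2$. Let $T=CL$ for a large universal integer $C$. For each block $x$, draw independently:

- a *salt* $u$, which is a uniform binary string whose length $|u|$ is uniform on $\{1,\dots,4T\}$;
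- uniformly random functions $H_1,\dots,H_{3T}$ from pairs $(x,u)$ to $\{0,1\}$;
- an offset $O$, uniform on $\{T,\dots,2T-1\}$.

For every block, the first message contains the functions, the offset and the bits $H_1(x,u),\dots,H_O(x,u)$. For $1\le r\le\min(m-1,T)$, message $1+r$ contains the bit $H_{O+r}(x,u)$ of every block. Any further messages are empty.

### C.2 One block

Fix $S=s$ and one block. Let $\mathcal H_j$ be generated by its hash functions and its first $j$ hash bits. For a function $f$ of the block, define $\Delta_j(f)\ge0$ by
$$\Delta_j(f)^2=\operatorname{Var}\big(\mathbb E[f\mid\mathcal H_j]\,\big|\,\mathcal H_{j-1}\big).$$
Orthogonality of martingale increments gives
$$\sum_j\mathbb E\,\Delta_j(f)^2\le\operatorname{Var}f.\tag{6}$$
Let $v=\gamma\sum_i\beta_is_i\xi_i$, summed over the block, be its contribution to $G$.

**Lemma C.1.** *There is a universal $\eta_0>0$ such that, for all sufficiently large $C$ and $d$, every nonconstant linear function $g$ of the block, and every $T\le j\le3T$,*
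$$\mathbb P\big(\Delta_j(g)\ge\eta_0\operatorname{sd}(g),\ \Delta_j(v)\ge\eta_0\operatorname{sd}(v)\big)\ge\eta_0/T.$$

*Proof.* Normalize $g$ and $v$ to mean zero and variance one. Put $\eta=1/30$ and $\varepsilon=\eta/36$.

*The true point.* Each $\xi_i$ has kurtosis below $7$, so $\mathbb Eg^4\le7$. The Paley–Zygmund inequality gives $\mathbb P(|g|\ge1/2)\ge1/13$. The coefficients of $v$ are comparable, so the Berry–Esseen theorem gives $\mathbb P(|v|<\eta)\le1/26$ for large $d$. Hence $|g|,|v|\ge\eta$ with probability at least $1/26$.

Let $p(x)\ge16^{-(L+2)}$ be the law of the block, and let $\tilde p(x,u)=p(x)2^{-|u|}/(4T)$ be the law of the salted block. Define
$$\iota(x)=\lceil\log_2(4T/p(x))\rceil,\qquad w(x,u)=2^j\tilde p(x,u).$$
For large $C$, we have $0\le\iota\le\varepsilon T$. Also $w\in[2^i,2^{i+1})$ for $i=j-\iota(x)-|u|$. Given $x$, exactly one salt length makes $w\in[1,2)$. So with probability at least $1/(104T)$, the true point has $w\in[1,2)$ and $|g|,|v|\ge\eta$. Condition on such a point.

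*The other points.* Let $\mathcal C_0$ be the set of points sharing its first $j$ hash bits. Let $\mathcal C_1$ be the set sharing the first $j-1$ bits but not the $j$th. Independently across points, each other point falls in either given set with probability $2^{-j}$.

Call a point *heavy* if $w\ge1$, and *light* otherwise. The expected number of other heavy points in the two sets is at most
$$2\sum_{\rm heavy}\frac{\tilde p}{w}\le\frac2{4T}\sum_{i\ge0}2^{-i}=\frac1T.$$

For $f\in\{1,g,v\}$ and $e\in\{0,1\}$, let $A_e(f)$ be the sum of $wf$ over the light points of $\mathcal C_e$. With $\kappa=1-j/(4T)\in[1/4,3/4]$,
$$\mathbb EA_e(f)=\sum_xp(x)f(x)\Big(\kappa+\frac{\iota(x)}{4T}\Big),\qquad \operatorname{Var}A_e(f)\le\sum_{\rm light}\tilde p\,wf^2\le\frac1{2T}.$$
The mean is within $\varepsilon/4$ of $\kappa\,\mathbb E_pf$. For large $C$, Markov's and Chebyshev's inequalities show that the following event has probability at least $1/2$: there is no other heavy point in the two sets, and all six sums are within $\varepsilon$ of $\kappa\,\mathbb E_pf$.

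*The increment.* Given $\mathcal H_{j-1}$, the posterior is proportional to $w$ on $\mathcal C_0\cup\mathcal C_1$. On the event above, the two sets have total weights $w_0\in[1,3]$ and $w_1\in[1/5,1]$. For $f\in\{g,v\}$ and the true point $(x,u)$,
$$\Delta_j(f)=\frac{\sqrt{w_0w_1}}{w_0+w_1}\left|\frac{w(x,u)f(x)+A_0(f)}{w_0}-\frac{A_1(f)}{w_1}\right|\ge\frac15\Big(\frac\eta3-6\varepsilon\Big)=\frac1{900}.$$
The lemma holds with $\eta_0=1/900$. ∎

### C.3 Combining the blocks

Fix $h\ne0$, the state $S=s$, and a step $k=1+r$ with $1\le r\le\min(m-1,T)$. Decompose by blocks as
$$h^\top\ell=\sum_bg_b,\qquad G=R+\sum_bv_b,\qquad \Lambda:=\sum_b\operatorname{Var}g_b=h^\top Ih.$$
Given $X_{k-1}$, the blocks are independent and each reveals one bit. The conditional means of $g_b$ and $v_b$ therefore move by $\alpha_be_b$ and $\phi_be_b$, where $e_b$ is the standardized bit. If the bit is already determined, set $\alpha_b=\phi_b=0$. Then
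$$\frac{(h^\top c_k)^2}{\sigma_k^2}=\frac{(\sum_b\alpha_b\phi_b)^2}{\sum_b\phi_b^2}.\tag{7}$$

The pairs $(\alpha_b,\phi_b)$ are independent across blocks, with $|\alpha_b|=\Delta_{O_b+r}(g_b)$ and $|\phi_b|=\Delta_{O_b+r}(v_b)$. Each offset is uniform on $T$ values, so (6) gives
$$\mathbb E\alpha_b^2\le\operatorname{Var}(g_b)/T,\qquad \mathbb E\phi_b^2\le\operatorname{Var}(v_b)/T.$$

Call block $b$ *large* if $\operatorname{Var}g_b\ge\Lambda/(2L)$. Large blocks account for at least half of $\Lambda$. For such a block, let $E_b$ be the event of Lemma C.1 at depth $O_b+r$. Let $F_b$ be the event that
$$\sum_{b'\ne b}\alpha_{b'}^2\le\frac{4\Lambda}T\qquad\text{and}\qquad\sum_{b'\ne b}\phi_{b'}^2\le\frac4T\sum_{b'}\operatorname{Var}v_{b'}.$$
By Markov's inequality, $\mathbb P(F_b)\ge1/2$, and $F_b$ is independent of $E_b$.

The variances of the $v_b$ are comparable, $T=CL$, and $\eta_0$ does not depend on $C$. So for large $C$, on $E_b\cap F_b$ the two sums above are at most $\alpha_b^2/4$ and $\phi_b^2/4$ respectively. By Cauchy–Schwarz, (7) is then at least
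$$\frac{(3/4)^2}{5/4}\,\alpha_b^2\ge\frac9{20}\,\eta_0^2\operatorname{Var}g_b.$$
The events $E_b\cap F_b$ are disjoint, because on each of them $|\phi_b|$ is strictly the largest. Summing over large blocks,
$$\mathbb E\left[\frac{(h^\top c_k)^2}{\sigma_k^2}\right]\ge\frac9{20}\,\eta_0^2\cdot\frac{\eta_0}{2T}\cdot\frac\Lambda2.$$
Summing over steps gives
$$J\succeq\frac{9\eta_0^3}{80}\cdot\frac{\min(m-1,T)}T\,I.$$
Since $T\asymp\sqrt d$, the price is $O(1+\sqrt d/m)$ for every $m\ge2$. ∎
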